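\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The stable minimum rank of typical fooling-set patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A square matrix is a fooling-set matrix if its diagonal has no zeros and no two opposite off-diagonal entries are both nonzero. Pourmoradnasseri and Theis gave lower bounds for the rank of such a matrix when its zero-nonzero pattern is random, of size~$n$ and density~$p$.

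We ask how much rank can actually be saved by choosing the nonzero entries, and answer the question asymptotically for \textit{stable} matrices, those with the asymmetric Strong Arnold Property. Over the reals or an algebraically closed field, the smallest rank of a stable matrix with the random pattern is, with high probability, $n-(1+o(1))\,n\sqrt{p/2}$, when
\begin{enumerate}[label=(\alph*),nosep]
\item $p\in\left]0,1\right]$ is constant; or
\item $p\to0$ and $np\to\infty$.
\end{enumerate}
In particular, almost every fooling-set pattern of density~$1$ belongs to a real matrix of rank below $0.293\,n$. The method also shows that the Colin de Verdi\`ere type parameters $\nu$ and~$\xi$ of $G_{n,p}$ are $(1+o(1))\,n\sqrt p$ with high probability if $np\to\infty$. Whether matrices that are not stable can do substantially better remains open.
\end{abstract}

\section{Introduction}
An $n\times n$ matrix~$M$ over a field~$\FF$ is a \textit{fooling-set matrix} if $M_{i,i}\ne0$ for every~$i$, and $M_{i,j}M_{j,i}=0$ for $i\ne j$. Submatrices of this kind certify lower bounds on communication complexity and on the size of extended formulations. By a theorem of Dietzfelbinger, Hromkovi\v c, and Schnitger~\cite{DHS}, their rank is at least~$\sqrt n$, and rank $O(\sqrt n)$ occurs over every field~\cite{FHLT}.

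We identify the zero-nonzero pattern of~$M$ with its support, $\supp M\subseteq[n]^2$. The \textit{minimum rank} of a pattern is the smallest rank of a matrix having exactly that support. Pourmoradnasseri and Theis~\cite{PT} studied it for two random patterns:
\begin{description}
\item[$Q(n)$] is uniform among the fooling-set patterns of size~$n$;
\item[$R(n,p)$] is uniform among those of \textit{density}~$p$, i.e., with $\lceil p\binom n2\rceil$ off-diagonal positions.
\end{description}
They proved lower bounds of order~$n$ for constant~$p$, for $p=O(1/n)$, and for fields of bounded size. The only upper bound in~\cite{PT} is~$n$.

\medskip\noindent
Here we look at the problem from the other side: \textsl{How much rank can be saved on a random fooling-set pattern by a good choice of the nonzero entries? Can one save as much as a count of parameters suggests?} Nullity~$k$ amounts to $k^2$ equations, and there are about $pn^2/2$ entries to choose, which suggests $k\approx n\sqrt{p/2}$. The count alone proves nothing, because the solutions may all have unwanted zeros. The full triangular pattern, for example, has density~$1$ and allows no singular matrix.

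There is a standard class of matrices for which the count is a true obstruction. Write $\FF^S$ for the space of matrices vanishing outside $S\subseteq[n]^2$. A \textit{kernel pair} of a matrix~$M$ of nullity~$k$ consists of two $k\times n$ matrices $U,V$ of rank~$k$ with $UM=0$ and $MV^\top=0$. We call~$M$ \textit{stable} if
\begin{equation}\label{eq:stable}
  \FF^{\supp M}\to\FF^{k\times k},\qquad E\mapsto UEV^\top
\end{equation}
is onto. This is the asymmetric Strong Arnold Property of Arav and van der Holst~\cite{AH}, modeled on the condition of Colin de Verdi\`ere~\cite{CdV}. It says that $\FF^{\supp M}$ meets the matrices of nullity~$k$ transversally at~$M$. Over~$\RR$, it implies that the zeros of~$M$ can be replaced by any sufficiently small numbers, and the rank then restored by a small change of the other entries.

The \textit{stable minimum rank} of a pattern is the smallest rank of a stable matrix with that support. It is an upper bound for the minimum rank. From~\eqref{eq:stable}, a stable matrix satisfies
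\begin{equation}\label{eq:count}
  k^2\le\lvert\supp M\rvert.
\end{equation}

We show that random patterns attain~\eqref{eq:count} asymptotically. The proof also applies to symmetric matrices. A real symmetric matrix~$M$ \textit{belongs to} a graph~$G$ if its nonzero off-diagonal entries are exactly at the edges of~$G$, and the minimum rank of~$G$ is taken over these matrices. The matrix has the \textit{Strong Arnold Property} if no nonzero symmetric~$X$ with $MX=0$ vanishes on the diagonal and on the edges. The largest nullity of such a matrix is denoted by $\xi(G)$~\cite{BFH}, and by $\nu(G)$ if~$M$ must also be positive semidefinite~\cite{CdV}. We write ``a.a.s.'' for ``with probability $1-o(1)$ as $n\to\infty$''.

\begin{theorem}\label{thm:main}
Let $\FF$ be $\RR$ or an algebraically closed field.
\begin{enumerate}[label=(\alph*)]
\item\label{main:a} For constant $p\in\left]0,1\right]$, a.a.s., the stable minimum rank of $R(n,p)$ over~$\FF$ is
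\[ \bigl(1-\sqrt{p/2}+o(1)\bigr)\,n. \]
For $Q(n)$, it is a.a.s.\ $(1-1/\sqrt3+o(1))\,n$.
\item\label{main:b} If $p\to0$ and $np\to\infty$, then, a.a.s., the stable minimum rank of $R(n,p)$ over~$\FF$ is
\[ n-(1+o(1))\,n\sqrt{p/2}. \]
\item\label{main:c} If $np\to\infty$, then, a.a.s., both $\nu(G_{n,p})$ and $\xi(G_{n,p})$ equal $(1+o(1))\,n\sqrt p$. In particular, the real minimum rank of $G_{n,p}$ is a.a.s.\ at most $n-(1-o(1))\,n\sqrt p$.
\end{enumerate}
\end{theorem}

In the remaining range $p=O(1/n)$, inequality~\eqref{eq:count} shows that the stable minimum rank is $n-O(\sqrt n)$.

For the unrestricted minimum rank, Theorem~\ref{thm:main} gives upper bounds only; we do not prove matching lower bounds. Nor does the proof cover~$\mathbb Q$ or a prescribed finite field. We expect that dropping stability gains nothing at constant density. (For graphs, Remark~\ref{rem:tight} confirms this in the limit $p\to1$.)

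\begin{conjecture}
For constant~$p$, the minimum rank of $R(n,p)$ over~$\RR$ or an algebraically closed field is a.a.s.\ $(1-\sqrt{p/2}+o(1))\,n$.
\end{conjecture}

The closest earlier upper bound we know says that a pattern with at least~$\delta$ positions in each row allows nullity at least $\delta-1$ over an infinite field (see~\cite{BFHRS}). For $R(n,p)$, it yields a saving of at most about $pn/2$, against $n\sqrt{p/2}$ here. For $p=1$, the bound on the rank drops from $0.5\,n$ to $0.293\,n$.

For graphs and constant~$p$, Hall, Hogben, Martin, and Shader~\cite{HHMS} placed $\nu$ and~$\xi$ between $(p-o(1))n$ and $(\sqrt p+o(1))n$, and the minimum rank of $G_{n,1/2}$ between $0.146\,n$ and $(0.5+o(1))\,n$. Part~\ref{main:c} closes the first gap and replaces $0.5$ by $0.293$ in the second. For sparse graphs, clique minors give a lower bound on~$\nu$ of order $n\sqrt{p/\ln(np)}$~\cite{FKO}; part~\ref{main:c} removes the logarithm. The minrank studied in~\cite{GRW,ABGMM} is a different parameter, as it lets the off-diagonal entries of the pattern vanish.

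\bigskip\noindent
Sections \ref{sec:a}--\ref{sec:c} treat the three parts of the theorem in turn. Two tools, both adapted from known arguments, are proved in the appendix.

\section{Proof of Theorem~\ref{thm:main}\ref{main:a}}\label{sec:a}
From now on, $\FF$ is as in Theorem~\ref{thm:main}; in particular, it is infinite. For a pattern~$S$ containing the diagonal, let $\sn(S)$ be the largest nullity of a stable matrix with support~$S$. (A nonsingular matrix with support~$S$ exists, and it is stable.)

The plan is to cover almost all rows and columns by small, completely filled square blocks of the pattern, and to put a singular matrix on each block. We then switch on all other entries without changing the rank. To first order, the conditions for doing so split into one small linear system for each pair of blocks. With blocks of size $(\ln n)^{2/3}$, the blocks are small enough to exist and large enough for all of these systems to be solvable.

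The following lemma switches entries on. It is a version of the perturbation argument behind minor monotonicity in~\cite{CdV,BFH} and the Matrix Liberation Lemma of~\cite{BBF}. Its proof, in Appendix~\ref{app:lift}, is the only place where we need more than an infinite field.

\begin{lemma}\label{lem:lift}
Let $M_0\in\FF^S$ have kernel pair $U,V$, and put $L(E):=UEV^\top$ for $E\in\FF^S$. Let $E_0\in\FF^S$ be nonzero at every position of $S\setminus\supp M_0$, and let $M':=L(E_0)$ have nullity~$k$ and kernel pair $U',V'$. If
\[ \FF^S\to\FF^{k\times k},\qquad E\mapsto U'L(E)V'^\top \]
is onto, then there is a stable matrix with support~$S$ and nullity~$k$.
\end{lemma}

When $M'=0$, the last hypothesis just says that~$L$ is onto, and $k$ is the nullity of~$M_0$.

\begin{lemma}\label{lem:mono}
If some stable matrix of nullity~$k$ has its support inside~$S$, then some stable matrix of nullity~$k$ has support exactly~$S$.
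\end{lemma}
\begin{proof}
Let $M_0$ be the given matrix. Set $E_0$ equal to~$1$ on $S\setminus\supp M_0$. By stability, its entries on $\supp M_0$ can be chosen so that $L(E_0)=0$. Apply Lemma~\ref{lem:lift}.
\end{proof}

Now we turn to the small linear systems. Let $1\le h<b$, and let $u_1,\dots,u_b,v_1,\dots,v_b$ be column vectors of length~$h$ whose entries are independent indeterminates over~$\FF$. We say that $T\subseteq[b]^2$ \textit{spans} if the matrices $u_iv_j^\top$, $(i,j)\in T$, span all $h\times h$ matrices over the field of rational functions. This needs $\lvert T\rvert\ge h^2$. For random~$T$, little more is required.

\begin{lemma}\label{lem:span}
Fix $0<\theta<1$ and $0<\kappa<\sqrt\theta$. There is a $c>0$ such that the following holds for all large~$b$, with $h=\lfloor\kappa b\rfloor$. If $T$ contains each element of $[b]^2$ independently with probability~$\theta$, then, with probability at least $1-e^{-cb^2}$, the set $T\setminus B$ spans for every~$B$ with $\lvert B\rvert\le2b$.
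\end{lemma}

In the language of coding theory, the tensor product of two generic codes achieves capacity on the erasure channel. (See~\cite{BDGGZ} for these codes and their relation to matrix completion.) The proof, in Appendix~\ref{app:span}, uses the symmetry method of Kudekar et al.~\cite{KKMPSU}, in the form for large orbits due to Kumar, Calderbank, and Pfister~\cite{KCP}.

Call a random pattern $S\subseteq[n]^2$ \textit{$\theta$-random} if it contains the diagonal, it contains each other position with probability at least~$\theta$, and its intersections with the \textit{opposite pairs} $\{(i,j),(j,i)\}$, $i<j$, are independent. The two positions of one pair may depend on each other in any way.

\begin{lemma}\label{lem:dense}
Fix $0<\theta<1$ and $0<\kappa<\sqrt\theta$. A $\theta$-random pattern~$S$ satisfies $\sn(S)\ge\kappa n$ a.a.s., uniformly over all $\theta$-random distributions.
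\end{lemma}
\begin{proof}
As $\kappa$ can be increased slightly, it suffices to reach nullity $(\kappa-o(1))n$. By Lemma~\ref{lem:mono}, we may delete positions independently at random, and so assume that each off-diagonal position has probability exactly~$\theta$. Put
\[ b:=\lceil(\ln n)^{2/3}\rceil,\qquad h:=\lfloor\kappa b\rfloor. \]
Then $\theta^b=n^{-o(1)}$, while $n^2e^{-cb^2}\to0$ for every constant $c>0$.

\smallskip\noindent\textit{Finding the blocks.}
Take disjoint sets $P_x\subseteq[n]$, indexed by the residues~$x$ modulo $2b+1$, each of size $s:=\lfloor(1-1/\ln n)\,n/(2b+1)\rfloor$. The set~$Z$ of remaining indices has size at least $n/\ln n$. In each~$P_x$, fix $\lfloor(s-\sqrt n)/b\rfloor$ disjoint sets of size~$b$. Call all these sets $I_1,\dots,I_w$, and note that $wb=(1-o(1))n$.

We choose disjoint column sets $J_1,\dots,J_w$ one after another. If $I_a\subseteq P_x$, then $J_a$ receives one column from each of $P_{x+1},\dots,P_{x+b}$. To find it, go through the unused columns~$j$ of the part in increasing order, ask whether the \textit{strip} $I_a\times\{j\}$ is contained in~$S$, and stop at the first positive answer. Nothing but these answers is revealed.

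Distinct strips are disjoint, and by the choice of the parts, the transpose of a position in a strip lies in no strip. So distinct strips involve disjoint sets of opposite pairs, and each answer is positive with probability~$\theta^b$, whatever the earlier answers were. Each part has to supply at most $s-\sqrt n$ columns. Hence the procedure fails with probability at most $n(1-\theta^b)^{\sqrt n}=o(1)$. When it succeeds,
\begin{equation}\label{eq:blocks}
  I_a\times J_a\subseteq S\quad\text{and}\quad\lvert I_a\cap J_{a'}\rvert\le1\qquad\text{for all }a,a'.
\end{equation}

\smallskip\noindent\textit{Pairs of blocks.}
Condition on the answers of a successful run. For $a\ne a'$, regard $T_{a,a'}:=S\cap(I_a\times J_{a'})$ as a subset of~$[b]^2$, by numbering rows and columns in increasing order. Call a position of $I_a\times J_{a'}$ exceptional if it is on the diagonal, or if its transpose lies in some $I_e\times J_e$. By~\eqref{eq:blocks}, there is at most one of the first kind. There is at most one of the second kind in each column~$j$, because $j\in I_e$ determines~$e$, and the row must lie in $I_a\cap J_e$. So at most $b+1$ positions are exceptional.

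Again by~\eqref{eq:blocks}, the other positions belong to distinct opposite pairs. None of these pairs is involved in a strip with a positive answer, and together they are involved in at most~$b^2$ strips with a negative answer. Their joint law is therefore that of independent trials with probability~$\theta$, conditioned on an event of probability at least $(1-\theta^b)^{b^2}\ge1/2$. By Lemma~\ref{lem:span}, with probability at least $1-2n^2e^{-cb^2}=1-o(1)$,
\begin{equation}\label{eq:good}
  \text{each $T_{a,a'}$ with $a\ne a'$ spans, even after deleting any one position.}
\end{equation}

\smallskip\noindent\textit{The leftover rows and columns.}
By Chernoff's bound, applied without conditioning, a.a.s.\ any two distinct $i,j\notin Z$ have at least $\theta^2\lvert Z\rvert/2$ indices $z\in Z$ with $(i,z),(z,j)\in S$. We use this to match the rows outside $\bigcup I_a$ to the columns outside $\bigcup J_a$ by positions of~$S$.

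Outside~$Z$, there are equally many such rows and columns, at most $(2b+1)(\sqrt n+b)=o(\lvert Z\rvert)$ of each. An index outside~$Z$ which is left over both as a row and as a column is matched to itself. Pair the other leftover rows $i\notin Z$ arbitrarily with the other leftover columns $j\notin Z$. Greedily give each pair its own $z\in Z$ as above, and use the positions $(i,z)$ and $(z,j)$. Match the rest of~$Z$ along the diagonal.

\smallskip\noindent\textit{The matrix.}
Choose $h\times b$ matrices $U_a,V_a$ over~$\FF$, for $a\in[w]$, with two properties. First, any~$h$ columns of any one of them are independent. Second, for all $a,a'$, every set which spans still does so when the columns of $U_a$ and~$V_{a'}$ are substituted for the $u_i$ and~$v_j$. This is possible, as we only have to avoid the zeros of finitely many nonzero polynomials.

Let the columns of $X_a$ and~$Y_a$ be bases of the right kernels of $U_a$ and~$V_a$. Neither has a zero row, since any $h+1$ columns of $U_a$, or of~$V_a$, satisfy a linear relation with all coefficients nonzero. So, for a suitable invertible~$W_a$, the $b\times b$ matrix $X_aW_aY_a^\top$ has no zero entry. It has nullity~$h$ and kernel pair $U_a,V_a$.

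Let $M_0$ consist of these matrices on the blocks $I_a\times J_a$, ones on the matching, and zeros elsewhere. It has nullity~$wh$. For the kernel pair assembled from the $U_a$ and~$V_a$, the matrix $L(E)$ of Lemma~\ref{lem:lift} consists of the $w^2$ blocks
\[ U_a\,E_{I_a\times J_{a'}}\,V_{a'}^\top. \]
Different blocks depend on disjoint sets of entries of~$E$. Each block takes all values in $\FF^{h\times h}$, by~\eqref{eq:blocks} if $a=a'$, and by~\eqref{eq:good} otherwise. Thus $L$ is onto.

Moreover, for $a\ne a'$, \eqref{eq:good} shows that the kernel of the block map on $\FF^{T_{a,a'}}$ lies in no coordinate hyperplane. As $\FF$ is infinite, this kernel contains an element without zeros on~$T_{a,a'}$. Let $E_0$ consist of these elements, of zeros on the blocks $I_a\times J_a$, and of ones on the rest of~$S$. Then $L(E_0)=0$, and Lemma~\ref{lem:lift} gives $\sn(S)\ge wh=(\kappa-o(1))n$.
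\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{main:a}]
Fix $0<\eps<1$ and put $\theta:=(1-\eps)p/2$. Let $S$ contain the diagonal and, independently for each opposite pair, only the first position with probability~$\theta$, only the second with probability~$\theta$, and neither otherwise. This pattern is $\theta$-random.

Given its number of off-diagonal positions, $S$ is uniform among the fooling-set patterns with that number. If $n^2p\to\infty$, the number is a.a.s.\ at most $p\binom n2$. By filling further pairs at random, we obtain a coupling in which
\begin{equation}\label{eq:couple}
  S\subseteq R(n,p)\quad\text{a.a.s.}
\end{equation}
As $\eps$ is arbitrary, Lemmas \ref{lem:mono} and~\ref{lem:dense} give $\sn(R(n,p))\ge(\sqrt{p/2}-o(1))n$ a.a.s. The opposite inequality follows from~\eqref{eq:count}.

The pattern $Q(n)$ is itself $\frac13$-random and a.a.s.\ has $(\frac13+o(1))n^2$ positions, so Lemma~\ref{lem:dense} and~\eqref{eq:count} apply directly.
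\end{proof}

\section{Proof of Theorem~\ref{thm:main}\ref{main:b}}\label{sec:b}
A sparse pattern need not contain the blocks used above. We therefore contract it to a pattern of small constant density. The density is kept small so that few positions are merged, and hence few parameters are lost. Throughout, we view off-diagonal positions $(i,j)$ as arcs $i\to j$.

\begin{lemma}\label{lem:contract}
Let $S\subseteq[n]^2$ and $S'\subseteq[N]^2$ contain the respective diagonals. Let $A_1,\dots,A_N\subseteq[n]$ be disjoint sets of size at least~$2$, each inducing a strongly connected subgraph of~$S$. If $S$ meets $A_x\times A_y$ for every $(x,y)\in S'$, then $\sn(S)\ge\sn(S')$.
\end{lemma}
\begin{proof}
Give weights to the arcs inside~$A_x$, and form the Laplacian: its off-diagonal entries are the negated weights, and its rows sum to zero. By the matrix-tree theorem, its $i$th principal cofactor is the generating polynomial of the spanning trees directed towards~$i$. Strong connectivity makes these polynomials nonzero, so we can choose weights at which none vanishes. The Laplacian then has nullity~$1$. Its adjugate has rank~$1$ and no zero on the diagonal, so its left and right kernel vectors $u_x,v_x$ have no zero entries.

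Let $M_0$ be the direct sum of these Laplacians and an identity matrix on the remaining indices. In the notation of Lemma~\ref{lem:lift},
\[ L(E)_{x,y}=u_x^\top E_{A_x\times A_y}v_y. \]
For each $(x,y)\in S'$, select one position of~$S$ in $A_x\times A_y$, and let $S_1$ be the set of selected positions. Then $L$ maps $\FF^{S_1}$ onto $\FF^{S'}$, multiplying each coordinate by a nonzero scalar.

Take a stable~$M'$ with support~$S'$ and nullity $\sn(S')$. It equals $L(E_0)$ for an~$E_0$ with support~$S_1$. By the stability of~$M'$, Lemma~\ref{lem:lift} applies to the pattern $S_1\cup\supp M_0$. Lemma~\ref{lem:mono} finishes the proof.
\end{proof}

The sets $A_x$ are supplied by the usual procedure for extracting an expander.

\begin{lemma}\label{lem:pieces}
Suppose that a digraph has an arc from $A$ to~$B$ for any two disjoint vertex sets $A,B$ of size~$s$, and let $1\le\ell\le4s$. Then every set~$W$ of at least~$6s$ vertices has a subset which induces a strongly connected subgraph and has size between $\ell$ and $\ell+4\lceil\log_2s\rceil+2$.
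\end{lemma}
\begin{proof}
Start with $H=W$ and $X^+=X^-=\emptyset$. If a nonempty $Y\subseteq H$ with $\lvert Y\rvert\le s$ has at most $\lvert Y\rvert$ out-neighbors in $H\setminus Y$, move it from $H$ to~$X^+$. Do the same with in-neighbors and~$X^-$, and repeat while possible. At all times, $X^+$ has at most $\lvert X^+\rvert$ out-neighbors in~$H$, and $X^-$ has at most $\lvert X^-\rvert$ in-neighbors in~$H$.

Suppose that one of the two sets, say $X^+$, is the first to reach size at least~$s$. At that moment, $\lvert X^+\rvert<2s$ and $\lvert X^-\rvert<s$. Then more than $6s-2s-s-2s=s$ vertices of~$H$ receive no arc from~$X^+$, a contradiction. So the procedure ends with $\lvert H\rvert>4s$.

In the final~$H$, out-balls and in-balls at least double with each step until they have~$s$ vertices. An out-ball and an in-ball of that size intersect or are joined by an arc. Hence $H$ has diameter at most $2\lceil\log_2s\rceil+1$. Start with one vertex $v\in H$, and repeatedly add a new vertex together with shortest paths from and to~$v$. Stop as soon as there are at least~$\ell$ vertices.
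\end{proof}

\begin{lemma}\label{lem:sparse}
If $\theta\to0$ and $\theta n\to\infty$, then a $\theta$-random pattern~$S$ a.a.s.\ satisfies $\sn(S)\ge(1-o(1))\,n\sqrt\theta$.
\end{lemma}
\begin{proof}
As before, assume that each off-diagonal position has probability exactly~$\theta$. Fix $0<\eps<1/10$, and put
\[ g:=\lceil2/(\eps^3\theta)\rceil,\qquad s:=\lceil\eps g\rceil,\qquad\ell:=\lceil\sqrt{\eps/\theta}\,\rceil. \]
Then $g\to\infty$, $g=o(n)$, and $\ell=\Theta(\sqrt g)$. Form $\lfloor n/g\rfloor$ disjoint groups of~$g$ indices. Each opposite pair which lies inside a group and meets~$S$ is colored red with probability~$\eps$, independently. Reveal the red pairs and their arcs, which we also call red.

Call a group \textit{good} if it has a red arc from $A$ to~$B$ for any two disjoint $s$-subsets $A,B$, and each of its indices is in fewer than $\ln g$ red pairs. The probability that a group is not good is at most
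\[ 3^ge^{-\eps\theta s^2}+g\Bigl(\frac{2e\eps\theta g}{\ln g}\Bigr)^{\ln g}=o(1), \]
because $\eps\theta s^2\ge2g$ and $\theta g=O(1)$. By Markov's inequality, a.a.s.\ all but $o(n)$ indices lie in good groups.

In each good group, apply Lemma~\ref{lem:pieces} repeatedly to the red arcs, until fewer than~$6s$ indices remain. This yields disjoint strongly connected sets $A_1,\dots,A_N$, of sizes between $\ell$ and $(1+o(1))\ell$, where
\[ N\ge(1-7\eps)\,n\sqrt{\theta/\eps}\to\infty. \]

Condition on what has been revealed. The pairs which are not red remain independent, and each of their positions lies in~$S$ with probability at least $(1-\eps)\theta$. Let $S'\subseteq[N]^2$ consist of all $(x,y)$ for which $S$ meets $A_x\times A_y$. For $x\ne y$, at least $\ell(\ell-\ln g)$ positions of $A_x\times A_y$ belong to pairs which are not red. So, for large~$n$,
\[ \Pr\bigl((x,y)\in S'\bigr)\ge1-e^{-(1-\eps)\theta\ell(\ell-\ln g)}=1-e^{-(1-\eps)\eps}+o(1)\ge\eps(1-2\eps). \]
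Distinct opposite pairs of~$[N]^2$ depend on disjoint sets of opposite pairs of~$[n]^2$. Hence $S'$ is $\eps(1-2\eps)$-random. Lemma~\ref{lem:contract}, and Lemma~\ref{lem:dense} with $\kappa=(1-2\eps)\sqrt\eps$, now show that, a.a.s.,
\[ \sn(S)\ge\sn(S')\ge(1-2\eps)\sqrt\eps\,N\ge(1-9\eps)\,n\sqrt\theta. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{main:b}]
The coupling~\eqref{eq:couple}, together with Lemmas \ref{lem:mono} and~\ref{lem:sparse}, gives $\sn(R(n,p))\ge(1-o(1))\,n\sqrt{p/2}$ a.a.s. Since $np\to\infty$, the pattern has $(1+o(1))\,pn^2/2$ positions, diagonal included. So~\eqref{eq:count} gives the opposite inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}\ref{main:c}}\label{sec:c}
In this section, $\FF=\RR$, and we identify a graph with the symmetric pattern~$S$ formed by its edges and the diagonal. Let $M$ belong to~$S$, and let the~$k$ rows of~$U$ be a basis of its kernel. The symmetric solutions of $MX=0$ are the matrices $U^\top CU$ with $C$ symmetric. By duality, $M$ has the Strong Arnold Property if and only if $E\mapsto UEU^\top$ maps the symmetric matrices in~$\RR^S$ onto the symmetric $k\times k$ matrices. For a graph with~$m$ edges, this gives the known bound
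\begin{equation}\label{eq:symcount}
  \binom{\xi+1}{2}\le m+n.
\end{equation}

Let $\sn_+(S)$ be the largest nullity of a positive semidefinite matrix with support~$S$ and the Strong Arnold Property. Clearly $\sn_+\le\nu\le\xi$. We need the following counterpart of Lemma~\ref{lem:lift}, which is also proved in Appendix~\ref{app:lift}.

\begin{lemma}\label{lem:symlift}
In the setting of Lemma~\ref{lem:lift}, let $S$ be a graph, let $E_0$ be symmetric, let $M_0$ and~$M'$ be positive semidefinite, and take $U=V$ and $U'=V'$. Instead of surjectivity, assume that $E\mapsto U'L(E)U'^\top$ maps the symmetric matrices in~$\RR^S$ onto the symmetric $k\times k$ matrices. Then $\sn_+(S)\ge k$.
\end{lemma}

As in Lemma~\ref{lem:mono}, it follows that $\sn_+$ does not decrease when edges are added. Lemma~\ref{lem:contract} holds for graphs and~$\sn_+$ as well. In its proof, take all weights equal to~$1$, so that the Laplacians are positive semidefinite with constant kernel vectors, and select~$S_1$ symmetric.

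\begin{lemma}\label{lem:symdense}
Lemma~\ref{lem:dense} holds for symmetric $\theta$-random patterns with $\sn_+$ in place of~$\sn$.
\end{lemma}
\begin{proof}
By deleting edges at random, assume $S=G_{n,\theta}$. Take $b$ and~$h$ as before, and disjoint sets $P_1,\dots,P_b$ of size $\lfloor n/b\rfloor$. We build $w:=\lfloor n/b-\sqrt n\rfloor$ disjoint cliques $I_1,\dots,I_w$, one after another. Each starts with an unused vertex of~$P_1$. For $y=2,\dots,b$, go through the unused vertices of~$P_y$, asking for each whether it is adjacent to all $y-1$ vertices chosen so far, and add the first one that is.

No pair of vertices is involved in two questions, and each answer is positive with probability at least~$\theta^b$. So the procedure fails with probability at most $n(1-\theta^b)^{\sqrt n}=o(1)$.

Condition on the answers of a successful run. For $a<a'$, the pairs between $I_a$ and~$I_{a'}$ are involved in at most~$b$ questions, at most one for each vertex of~$I_{a'}$. All of these had negative answers, and each negative answer has probability at least $1-\theta$. By Lemma~\ref{lem:span}, statement~\eqref{eq:good} with $J_a:=I_a$ fails with probability at most $n^2(1-\theta)^{-b}e^{-cb^2}=o(1)$.

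Choose the $U_a$ and~$X_a$ as before, with $V_a:=U_a$, requiring the spanning property only for $a\ne a'$. On $I_a\times I_a$, put $X_aW_aX_a^\top$, with $W_a$ positive definite and chosen so that no entry vanishes. Complete this to a positive semidefinite~$M_0$ by ones on the rest of the diagonal.

For symmetric~$E$, the blocks of $L(E)$ with $a\le a'$ depend on disjoint sets of free entries. Those with $a=a'$ take all symmetric values, and those with $a<a'$ take all values. Choose $E_0$ as before, using the kernel elements for $a<a'$ and their transposes for $a>a'$. Lemma~\ref{lem:symlift}, with $M'=0$, gives $\sn_+(S)\ge wh=(\kappa-o(1))n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{main:c}]
The upper bound follows from~\eqref{eq:symcount}. For the lower bound, we may pass to subsequences and assume that $p$ converges. If the limit is positive, apply Lemma~\ref{lem:symdense} with a constant~$\theta$ just below it.

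If the limit is~$0$, follow the proof of Lemma~\ref{lem:sparse} with $S=G_{n,p}$ and $\theta=p$. The contracted pattern~$S'$ is then symmetric. So the last step can use Lemma~\ref{lem:symdense} and the version of Lemma~\ref{lem:contract} for graphs, and it gives $\sn_+(G_{n,p})\ge(1-9\eps)\,n\sqrt p$ a.a.s.
\end{proof}

\begin{remark}\label{rem:tight}
For $p$ close to~$1$, our bound nearly meets the counting bound of~\cite{HHMS}, which does not assume the Strong Arnold Property. Precisely, for every $0<\eps\le1/2$ and every sufficiently small constant $z>0$, the real minimum rank of $G_{n,1-z}$ lies a.a.s.\ between $(1-\eps)zn/2$ and $(1+\eps)zn/2$.

The upper bound holds since $1-\sqrt{1-z}=z/2+O(z^2)$. For the lower bound, let $r:=\lfloor(1-\eps)zn/2\rfloor$. A symmetric matrix of rank at most~$r$ can be written as $XDX^\top$, where $X$ is $n\times r$ and $D$ is one of $r+1$ diagonal sign matrices. By~\cite{RBG}, $H$ polynomials of degree at most~$d$ in~$N$ variables have at most $\binom{Hd+N}{N}$ zero patterns. So, for large~$n$, at most $(r+1)\binom{n^2+rn}{rn}\le(r+1)(14/z)^{rn}$ graphs have minimum rank at most~$r$. A.a.s., $G_{n,1-z}$ has at least $q:=(1-\eps/2)zn^2/2$ non-edges, and each such graph has probability at most~$z^q$. The product of the two bounds tends to~$0$ once $14z^{\eps/2}<1$.
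\end{remark}

\appendix
\section{Proof of Lemmas~\ref{lem:lift} and~\ref{lem:symlift}}\label{app:lift}
We use one fact about Schur complements. If $A$ is invertible, the derivative of $\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)\mapsto D-CA^{-1}B$ in direction~$X$ is
\begin{equation}\label{eq:schur}
  \begin{pmatrix}-CA^{-1}&I\end{pmatrix}\,X\,\begin{pmatrix}-A^{-1}B\\I\end{pmatrix}.
\end{equation}
Where the Schur complement vanishes, the two outer factors are bases of the left and right kernels.

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $N$ be the nullity of~$M_0$. After changing the bases $U$ and~$V$, we may assume that $M'=\diag(P',0)$, with $P'$ invertible of size $N-k$. The hypothesis then says that the lower right $k\times k$ block of $L(E)$ takes all values.

Choose invertible matrices $G,H$ whose last~$N$ rows are $U$ and~$V$, respectively. Then $GM_0H^\top=\diag(P,0)$ with $P$ invertible. For $E\in\FF^S$, write $GEH^\top=\left(\begin{smallmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{smallmatrix}\right)$ with the same block sizes, so that $E_{22}=L(E)$. Define
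\[ \Psi(t,E):=L(E)-t\,E_{21}(P+tE_{11})^{-1}E_{12}, \]
and let $f(t,E)\in\FF^{k\times k}$ be the Schur complement of the leading block of size $N-k$ in $\Psi(t,E)$. For $t\ne0$, two steps of block elimination show that
\begin{equation}\label{eq:tf}
  t\,f(t,E)\ \text{ is the Schur complement of the leading block of size $n-k$ in }G(M_0+tE)H^\top.
\end{equation}

The rational map~$f$ is defined at $(0,E_0)$ and vanishes there. By~\eqref{eq:schur}, its partial derivative $\partial_Ef$ at that point is the lower right block of~$L$, which is onto. The following conditions are Zariski open, and hold at $(0,E_0)$:
\begin{itemize}[nosep]
\item the two blocks inverted in the definition of~$f$ are invertible;
\item $\partial_Ef$ is onto;
\item $E$ has no zero on $S\setminus\supp M_0$, and $M_0+tE$ has no zero on $\supp M_0$.
\end{itemize}

We claim that $f$ has a zero with $t\ne0$ at which these conditions hold. Over~$\RR$, the implicit function theorem gives one for every sufficiently small~$t\neq0$, with $E\to E_0$ as $t\to0$. Over an algebraically closed field, the Jacobian criterion shows that $(0,E_0)$ is a smooth point of the zero set of~$f$. It lies on a unique irreducible component~$Y$, whose tangent space there is the kernel of~$df$. As $\partial_Ef$ is onto, this kernel contains a vector with $t$-coordinate~$1$, so $t$ does not vanish identically on~$Y$. Two nonempty open subsets of~$Y$ intersect, which proves the claim.

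For such a zero, $M:=M_0+tE$ has support~$S$. By~\eqref{eq:tf}, it has nullity~$k$. Differentiating~\eqref{eq:tf} in~$E$ and using~\eqref{eq:schur} shows that $\partial_Ef$ is the map~\eqref{eq:stable} for some kernel pair of~$M$. Hence $M$ is stable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:symlift}]
Repeat the proof above with $G=H$ and symmetric~$E$. Then $f$ takes values in the symmetric $k\times k$ matrices, and $\partial_Ef$ maps onto that space. The matrices $P$ and~$P'$ are positive definite. Choose the zero of~$f$ with $t>0$ so small that $P+tE_{11}$ and the leading block of $\Psi(t,E)$ are still positive definite. Then $M$ is congruent to the direct sum of two positive definite matrices and a $k\times k$ zero matrix. The surjectivity of $\partial_Ef$ is the Strong Arnold Property of~$M$.
\end{proof}

\section{Proof of Lemma~\ref{lem:span}}\label{app:span}
Consider an increasing event on independent bits, each equal to~$1$ with probability $t\in\left]0,1\right[$, and let $\mu(t)$ be its probability. The \textit{influence} $I_e$ of bit~$e$ is the probability that flipping~$e$ changes whether the event occurs. By the Margulis--Russo formula, $\mu'(t)=\sum_eI_e$. We use the following form of Talagrand's inequality.

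\begin{theorem}[\cite{Tal}]\label{thm:tal}
There is an absolute constant $c_0>0$ such that, for every nontrivial increasing event and every $t\in\left]0,1\right[$,
\[ \mu'(t)\ge c_0\,\mu(t)\bigl(1-\mu(t)\bigr)\ln\frac{1}{\max_eI_e}. \]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Put $\eta:=(\theta-\kappa^2)/3$. Let $T_t$ contain each position of $[b]^2$ independently with probability~$t$, and let $\varrho(T)$ be the dimension of the span of the $u_iv_j^\top$ with $(i,j)\in T$.

\smallskip\noindent\textit{Almost spanning.}
Let $\varphi(t)$ be the probability that $u_1v_1^\top$ is not in the span belonging to $T_t\setminus\{(1,1)\}$. The function~$\varrho$ is invariant under permutations of the rows and of the columns. Therefore
\[ \frac{d}{dt}\,\EE\varrho(T_t)=b^2\varphi(t),\qquad\text{and so}\qquad\int_0^1\varphi(t)\,dt=\frac{h^2}{b^2}\le\kappa^2. \]
As $\varphi$ is nonincreasing, we get $\varphi(t)\le\kappa^2/t\le1-\eta$ for $t\ge\kappa^2+\eta$.

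The event with probability $1-\varphi(t)$ is increasing, and invariant under those permutations which fix row~$1$ and column~$1$. Each of its bits therefore shares its influence with at least $b-2$ others. If some influence is at least $b^{-1/2}$, then $-\varphi'\ge(b-1)b^{-1/2}\ge\ln b$. Otherwise, we use Theorem~\ref{thm:tal}. In both cases, $-\varphi'\ge c_1(\ln b)\,\varphi(1-\varphi)$, with an absolute constant $c_1>0$.

Hence $-\varphi'\ge c_1\eta(\ln b)\,\varphi$ for $t\ge\kappa^2+\eta$. Integrating up to $\kappa^2+2\eta=\theta-\eta$ gives $\varphi(\theta-\eta)\le b^{-c_1\eta^2}$. So the deficiency $D:=h^2-\varrho(T_{\theta-\eta})$ satisfies
\[ \EE D=b^2\int_{\theta-\eta}^1\varphi(t)\,dt=o(b^2). \]
Changing one position changes~$D$ by at most~$1$. By the bounded differences inequality, for every fixed $0<\delta<1$ and large~$b$,
\begin{equation}\label{eq:def}
  \Pr(D>\delta b^2)\le e^{-\delta^2b^2/2}.
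\end{equation}

\smallskip\noindent\textit{Spanning.}
As in~\cite{TZ}, we now exploit a large minimum distance. Let $C$ be a nonzero $h\times h$ matrix. Any~$h$ of the~$u_i$ are independent, so $u_i^\top C\ne0$ for at least $b-h+1$ indices~$i$. For each of them, $u_i^\top Cv_j\ne0$ for at least $b-h+1$ indices~$j$. Thus every hyperplane in the space of $h\times h$ matrices misses at least $(1-\kappa)^2b^2$ of the $u_iv_j^\top$.

Let $T'$ be an independent copy of~$T_\eta$. We can couple so that $T_\theta\supseteq T_{\theta-\eta}\cup T'$. Condition on $T_{\theta-\eta}$, with $1\le D\le\delta b^2$. If the union does not span, its span lies in a hyperplane generated by the matrices belonging to $T_{\theta-\eta}$ and $D-1$ further matrices $u_iv_j^\top$. There are at most $\binom{b^2}{D-1}\le(e/\delta)^{\delta b^2}$ such hyperplanes. Each contains all matrices belonging to~$T'$ with probability at most $e^{-\eta(1-\kappa)^2b^2}$.

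Choose $\delta$ with $\delta\ln(e/\delta)<\eta(1-\kappa)^2$. Together with~\eqref{eq:def}, this shows that $T_\theta$ fails to span with probability at most $e^{-2cb^2}$, for some $c=c(\theta,\kappa)>0$ and all large~$b$.

\smallskip\noindent\textit{Deleting positions.}
For a fixed~$B$, the set $T_\theta\setminus B$ is distributed as $T_\theta$ conditioned on avoiding~$B$. So it fails to span with probability at most $(1-\theta)^{-\lvert B\rvert}e^{-2cb^2}$. There are $e^{O(b\ln b)}$ sets~$B$ of size at most~$2b$, and a union bound completes the proof.
\end{proof}
\end{document}
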